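\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{standassumption}{Standing Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\JJ}{\mathbb{J}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\mc}{\mathcal}
\newcommand{\op}{\operatorname}
\newcommand{\bs}{\boldsymbol}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\xo}{\boldsymbol{x}^{\mathrm{out}}}

\title{A restarted forward--backward algorithm for stochastic generalized Nash equilibrium seeking with arbitrary batch sizes and uncertain constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study strongly monotone stochastic generalized Nash equilibrium problems with affine shared constraints. Franci and Grammatico (ECC, 2020) proved that a distributed forward--backward algorithm converges almost surely when the constraints are known and the batch size grows superlinearly. We remove both requirements by means of a restarted variant with the same communication pattern. After $K$ iterations and $T$ samples, its mean-square error is $O(T^{-1}+K^{-2})$ for known constraints and $O(T^{-1/2}+K^{-2})$ for sampled ones. For Lebesgue-almost every capacity vector, whatever the convex local sets, the same algorithm attains $O(T^{-1}+e^{-cK})$ in both cases. These rates are instances of a single bound. Its sample terms are optimal among all estimators, and its iteration term is optimal among span methods up to a logarithmic factor in the exponent.
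\end{abstract}

\section{Introduction}

In a generalized Nash equilibrium problem (GNEP), several agents minimize interdependent costs while competing for shared resources \cite{fk}. The solutions usually sought are the variational equilibria (v-GNE), at which all agents face the same resource prices. For deterministic games, Yi and Pavel \cite{yp} computed them over a network by a preconditioned forward--backward (FB) splitting of the Karush--Kuhn--Tucker (KKT) conditions.

In a stochastic GNEP (SGNEP), the costs are expected values that can only be sampled. Franci and Grammatico \cite[Th.~1]{fg} showed that a damped FB algorithm converges almost surely (a.s.) to the v-GNE of a strongly monotone SGNEP. Their theorem needs exactly known constraints and a batch size that grows superlinearly with the iteration count, and it gives no rate. Later work covers restricted cocoercive games without damping \cite{fg2}, merely monotone games \cite{fg3} and partial-decision information \cite{fg4}, again with growing batches. The constant-step penalty method of \cite{yu} uses single samples but reaches only a neighborhood of the equilibrium. Tao et al.\ \cite{tao} combine batches with variance reduction. They report a sample complexity $O(\varepsilon^{-3})$ for a gap function and a linear rate in a strongly monotone regime. Strong monotonicity of the game, however, does not pass to the KKT operator, and linear rates typically rest on more structure, such as equality constraints of full row rank \cite{bbg}.

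More is known for centralized methods. If one can project onto the collective feasible set, the optimal mean-square error after $T$ samples is $O(1/T)$ \cite{kll}. In strongly convex optimization, primal--dual methods achieve $O(1/T)$ with known constraints and $O(1/\sqrt T)$ with sampled ones \cite{bdl}; see \cite{bdk} for monotone variational inequalities. Recent methods for monotone inclusions reach a residual of order $T^{-1/2}$ up to logarithms \cite{lk,al}. In the worst case, such a KKT residual only guarantees a squared distance of the same order $T^{-1/2}$, even if the constraints are known.

In this paper, we improve \cite[Th.~1]{fg} as follows.
\begin{itemize}
\item We give a distributed algorithm that converges a.s.\ for arbitrary batch sizes, even when the shared constraints must be sampled. Its error adapts to an unknown price sensitivity $\kappa\in[1,\infty]$ (Theorem~\ref{th:main}).
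\item We show that $\kappa$ is finite for almost every capacity vector, with a sharp tail bound. For such capacities, a mean-square error $\varepsilon$ costs $O(1/\varepsilon)$ samples and $O(\log(1/\varepsilon))$ communication rounds. No rank condition or polyhedrality is needed (Theorem~\ref{th:gen}).
\item We prove a lower bound for each term of the error, at every level of $\kappa$ (Theorem~\ref{th:low}).
\end{itemize}
We are not aware of an earlier method with this adaptive guarantee, even a centralized one.

Several ingredients are borrowed. Trading a small primal step for a large dual step is due to Chambolle and Pock \cite{cp}. Restarts from averages appear in \cite{pdlp}, and logarithmic grids of restart periods in \cite{rda}. An augmentation that makes the auxiliary variable strongly convex is used in \cite{yar} for equality constraints; ours handles inequalities by penalizing only the disagreement of local residuals. The fact that $\kappa<\infty$ almost everywhere also follows from Mignot's theorem \cite{mignot}, whose relevance to linear convergence was noted in \cite{rock}. Our quantitative proof uses the Minty parametrization, in the spirit of \cite{aa}.

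\textit{Notation:} Standing Assumptions are in force from their statement onward. $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ the Frobenius norm, $\BB(v,\rho)$ a closed ball and $\op{vol}$ the Lebesgue measure. For a closed convex set $S$, $\op{proj}_S$ is the projection and $\mathrm N_S$ the normal cone; the subscript $+$ refers to the nonnegative orthant. We write $\op{col}$ for stacking, $\otimes$ for the Kronecker product and $\mathbf 1$ for the all-ones vector.

\section{Generalized Nash equilibrium problem}

\subsection{Equilibrium problem setup}

Agent $i\in\mc I=\{1,\dots,N\}$, $N\ge2$, chooses $x_i\in\Omega_i\subset\RR^{n_i}$. Let $\bs x=\op{col}(x_i)$ and $\bs\Omega=\prod_i\Omega_i$. The cost of agent $i$ is $\JJ_i(\bs x)=\EE[J_i(\bs x,\xi)]$, where the law of $\xi$ is unknown. Its share of the constraints is given by
\[
A_i=\EE[\mathsf A_i(\xi)]\in\RR^{m\times n_i},\qquad b_i=\EE[\mathsf b_i(\xi)]\in\RR^m .
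\]
With $A=[A_1,\dots,A_N]$ and the \emph{capacity} $b=\sum_ib_i$, the game is
\begin{equation}\label{game}
\forall i\in\mc I:\quad\min_{x_i\in\Omega_i}\JJ_i(x_i,\bs x_{-i})\quad\text{s.t.}\quad A\bs x\le b.
\end{equation}
The model of \cite{fg} is the case of constant $\mathsf A_i$ and $\mathsf b_i$.

\begin{standassumption}\label{sa:game}
Each $\Omega_i$ is nonempty, compact and convex, and each $\JJ_i$ is convex and continuously differentiable in $x_i$. The pseudo-gradient $\FF=\op{col}(\nabla_{x_i}\JJ_i)$ is $\eta$-strongly monotone and $\ell$-Lipschitz on $\bs\Omega$.
\end{standassumption}

\begin{standassumption}[Slater]\label{sa:slater}
There is $\bs x\in\bs\Omega$ with $A\bs x<b$.
\end{standassumption}

The variational inequality with mapping $\FF$ on $\{\bs x\in\bs\Omega\mid A\bs x\le b\}$ has a unique solution $\bs x^*$ \cite[Th.~2.3.3]{fp}. This is the v-GNE of \eqref{game}.

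To quantify Slater's condition, we say that a matrix--capacity pair $(A',v)$ has \emph{margin} $\rho>0$ if
\begin{equation}\label{margin}
\max_{\bs x\in\bs\Omega}\langle\lambda,v-A'\bs x\rangle\ge\rho\|\lambda\|\quad\text{for all }\lambda\ge0.
\end{equation}
By the minimax theorem, such a $\rho$ exists if and only if $A'\bs x<v$ for some $\bs x\in\bs\Omega$. We fix $s>0$ such that $(A,b)$ has margin $3s$. We also fix a common upper bound $R$ for all $\|b_i\|$ and for $\|\bs x\|$ and $\|\FF(\bs x)\|$ on $\bs\Omega$.

\subsection{Operator-theoretic characterization}

We call $(\bs x,\lambda)$ a \emph{KKT pair} for $(A',v)$ if
\begin{equation}\label{kkt}
0\in\FF(\bs x)+A'^\top\lambda+\mathrm N_{\bs\Omega}(\bs x),\quad A'\bs x-v\in\mathrm N_+(\lambda).
\end{equation}
For $A'=A$, let $\bs x(\lambda)$ be the unique solution of the first inclusion, and let $\Lambda(v)$ be the set of multipliers of KKT pairs for $(A,v)$. Then $\bs x^*=\bs x(\lambda)$ for all $\lambda\in\Lambda(b)$.

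\begin{lemma}\label{lem:kkt}
(i) If $(A',v)$ has margin $\rho$, then it has a KKT pair, and all its multipliers satisfy $\|\lambda\|\le2R^2/\rho$.

(ii) KKT pairs $(\bs x,\lambda)$ for $(A',v)$ and $(\bs x',\lambda')$ for $(A',v')$ satisfy
\begin{equation}\label{sens}
\eta\|\bs x-\bs x'\|^2\le-\langle\lambda-\lambda',v-v'\rangle .
\end{equation}

(iii) The operator $-\Lambda$ is maximally monotone.
\end{lemma}

\begin{proof}
(i) The solution $\bs x$ of the variational inequality minimizes $\langle\FF(\bs x),\cdot\rangle$ over the feasible set, so Slater's condition provides a multiplier. For all $\bs x'\in\bs\Omega$, \eqref{kkt} gives
\begin{align*}
\langle\lambda,v-A'\bs x'\rangle&=\langle A'^\top\lambda,\bs x-\bs x'\rangle\\
&\le\langle\FF(\bs x),\bs x'-\bs x\rangle\le2R^2 .
\end{align*}
Now use \eqref{margin}.

(ii) The first inclusion in \eqref{kkt} gives
\begin{equation}\label{coco}
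\eta\|\bs x-\bs x'\|^2\le-\langle\lambda-\lambda',A'(\bs x-\bs x')\rangle,
\end{equation}
and the second gives $\langle\lambda-\lambda',A'(\bs x-\bs x')-(v-v')\rangle\ge0$.

(iii) By \eqref{coco}, $\lambda\mapsto-A\bs x(\lambda)$ is monotone and Lipschitz on $\RR^m$. Hence $\mc D=-A\bs x(\cdot)+\mathrm N_+$ is maximally monotone \cite{bc}, and $\Lambda(v)=\mc D^{-1}(-v)$.
\end{proof}

The difficulty of a game depends on how strongly its prices react to the capacity. If $(A,v)$ has margin $3s$, we set
\begin{equation}\label{kappa}
\begin{aligned}
\varphi(v,\rho)&=\op{diam}\Lambda(\BB(v,\rho)),\qquad0\le\rho\le s,\\
\kappa(v)&=\max\Big\{1,\ \sup_{0<\rho\le s}\varphi(v,\rho)/\rho\Big\}.
\end{aligned}
\end{equation}
Lemma~\ref{lem:kkt}(i) gives $\varphi\le2R^2/s$, so finiteness of $\kappa(v)$ does not depend on the choice of $s$. We do not assume that $\kappa(b)$ is finite.

\section{Restarted forward--backward generalized Nash equilibrium seeking}

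The information structure is that of \cite{fg}. Agent $i$ knows $\Omega_i$, samples its own data, and observes the decisions of the agents $\mc N_i^J$ that enter its cost. Vectors in $\RR^m$ are exchanged with the neighbors $\mc N_i^\lambda$ in a graph with weights $w_{il}$ and Laplacian $L$.

\begin{standassumption}\label{sa:graph}
The graph is undirected and connected, so that $L$ has eigenvalues $0=\mu_1<\mu_2\le\dots\le\mu_N$.
\end{standassumption}

\begin{standassumption}\label{sa:noise}
Samples are i.i.d.\ over time. For all $\bs x\in\bs\Omega$, the vector $F(\bs x,\xi)=\op{col}(\nabla_{x_i}J_i(\bs x,\xi))$ has mean $\FF(\bs x)$, and
\begin{gather*}
\EE\|F(\bs x,\xi)-\FF(\bs x)\|^2\le\sigma^2,\\
\textstyle\sum_i\EE\big[\|\mathsf A_i(\xi)-A_i\|_F^2+\|\mathsf b_i(\xi)-b_i\|^2\big]\le\varsigma^2 .
\end{gather*}
\end{standassumption}

The agents may use a common sample or independent copies of it. Known constraints correspond to $\varsigma=0$.

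\begin{standassumption}\label{sa:par}
A number $a>0$ with $a\ge\max_i\|A_i\|$ is given, and the weights are scaled so that $\mu_2^2\ge\eta+4a^2\mu_N$. With $h=(4a^2+\mu_N)^{1/2}$ and $\ell_G=\ell+h^2\mu_N$, we set
\[
\alpha=\min\Big\{\frac1{2h},\frac{\eta}{4\ell_G^2}\Big\},\qquad M=\Big\lceil\frac{64}{\alpha\eta}\Big\rceil .
\]
\end{standassumption}

This is a tuning rule and excludes no game or graph: the condition on $\mu_2$ holds once all weights are multiplied by a large constant.

Algorithm~\ref{alg} takes an iteration budget $K\ge8M$ and a batch size $B\ge1$. We write $T=KB$. The algorithm runs in stages. A stage with parameter $t$ has $Mt$ iterations, primal step $\alpha/t$ and dual step $\alpha t$. Let $\bar\jmath$ be the largest integer with $4M2^{\bar\jmath}\le K$. For $j=1,\dots,\bar\jmath$, the value $t=2^j$ is used in
\[
S_j=1+\big\lfloor K/(4Mj^22^j)\big\rfloor
\]
stages. The total number of iterations is
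\[
\sum_{j\le\bar\jmath}S_jM2^j\le\frac K2+\frac K4\sum_{j\ge1}j^{-2}<K.
\]
Thus each agent uses at most $2K$ communication rounds and $2T$ samples.

\begin{algorithm}[t]
\caption{Distributed restarted forward--backward}\label{alg}
Initialization: Agent $i$ averages $T$ samples of $(\mathsf A_i,\mathsf b_i)$ into $(\hat A_i,\hat b_i)$, picks $\bar x_i\in\Omega_i$ and sets $\bar z_i=\bar\lambda_i=0\in\RR^m$.

\smallskip
For $j=1,\dots,\bar\jmath$, run $S_j$ stages with $t=2^j$ and $P=Mt$.

\smallskip
Stage: Agent $i$ sets $x_i^0=\bar x_i$, $z_i^0=\bar z_i$, $\lambda_i^0=\lambda_i^{-1}=\bar\lambda_i$. Write $r_i^k=\hat A_ix_i^k+z_i^k-\hat b_i$. For $k=0,\dots,P-1$, agent $i$

(1) receives $x_l^k$, $l\in\mc N_i^J$, and $r_l^k$, $l\in\mc N_i^\lambda$, averages $B$ fresh samples of $\nabla_{x_i}J_i(\bs x^k,\xi)$ into $\hat F_i^k$, and computes
\begin{align*}
p_i^k&=2\lambda_i^k-\lambda_i^{k-1}+\textstyle\sum_lw_{il}(r_i^k-r_l^k),\\
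x_i^{k+1}&=\op{proj}_{\Omega_i}\big[x_i^k-\tfrac\alpha t(\hat F_i^k+\hat A_i^\top p_i^k)\big];
\end{align*}
(2) receives $p_l^k$, $l\in\mc N_i^\lambda$, and computes
\begin{align*}
z_i^{k+1}&=z_i^k-\tfrac\alpha t\textstyle\sum_lw_{il}(p_i^k-p_l^k),\\
\lambda_i^{k+1}&=\op{proj}_+\big[\lambda_i^k+\alpha t\,r_i^{k+1}\big].
\end{align*}
The stage ends with $\bar\lambda_i=\frac1P\sum_{k=1}^P\lambda_i^k$ and
\[
(\bar x_i,\bar z_i)=\tfrac{2}{P(P+1)}\textstyle\sum_{k=0}^{P-1}(P-k)(x_i^k,z_i^k).
\]
Output: $\xo=\op{col}(\bar x_i)$ after the last stage.
\end{algorithm}

Below, $C$ and $c$ are positive constants that may change from line to line. They depend only on $\eta,\ell,a,s,R$ and the weighted graph. In particular, they do not depend on $\kappa$, $K$, $B$, $\sigma$, $\varsigma$ or the dimensions $n_i$ and $m$.

\begin{theorem}\label{th:main}
Let $\kappa=\kappa(b)$. There is a universal constant $C_0$ such that, for all $K\ge8M$ and $B\ge1$,
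\begin{multline}\label{main}
\EE\|\xo-\bs x^*\|^2\le\frac{C_0\sigma^2}{\eta^2T}+C\min\Big\{\frac{\varsigma}{\sqrt T},\frac{\kappa\varsigma^2}{T}\Big\}\\
+\frac{C}{K^2}\exp\Big(-\frac{cK}{\sqrt\kappa\,\log^2(2\kappa)}\Big).
\end{multline}
For $\kappa=\infty$, the minimum is read as $\varsigma/\sqrt T$ and the exponential as $1$. Moreover, if the algorithm is run with the budgets $K_q=2^q\cdot8M$, $q=0,1,\dots$, and arbitrary batch sizes $B_q\ge1$, then its outputs converge a.s.\ to the v-GNE of \eqref{game}.
\end{theorem}
\begin{proof}
The proof is in Section~\ref{sec:saa}.
\end{proof}

In particular, one sample per iteration suffices. The initialization needs no communication, and it can be spread over $K$ further time steps with $B$ samples each. For $\varsigma=0$, every game is solved to mean-square error $\varepsilon$ with $O(1/\varepsilon)$ samples and $O(1/\sqrt\varepsilon)$ rounds.

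The next result shows that large values of $\kappa$ are rare. Let $Q$ be the compact set of all $v\in\BB(0,R)$ such that $(A,v)$ has margin $3s$. The game with capacity $v$ is obtained by adding $(v-b)/N$ to each $\mathsf b_i$. Its equilibrium and the corresponding output are denoted by $\bs x_v^*$ and $\xo_v$. Constants $C'$ may also depend on $m$.

\begin{theorem}\label{th:gen}
(i) For all $\tau>0$,
\begin{equation}\label{tail}
\op{vol}\{v\in Q\mid\kappa(v)>\tau\}\le C'/\tau .
\end{equation}
Hence, for almost every $b$ that satisfies Slater's condition, there are $C_b,c_b>0$ such that
\[
\EE\|\xo-\bs x^*\|^2\le C_b\Big(\frac{\sigma^2+\varsigma^2}{T}+e^{-c_bK}\Big).
\]
(ii) On average over the capacity,
\[
\int_Q\EE\|\xo_v-\bs x_v^*\|^2dv\le C'\Big(\frac{\sigma^2+\varsigma^2}{T}+\frac{\log^4K}{K^4}\Big).
\]
\end{theorem}
\begin{proof}
The proof is in Section~\ref{sec:gen}.
\end{proof}

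\section{Convergence analysis}

The error of the initialization is measured by
\[
\Delta^2=\textstyle\sum_i\big(\|\hat A_i-A_i\|_F^2+\|\hat b_i-b_i\|^2\big),
\]
so that $\EE\Delta^2\le\varsigma^2/T$. Let $\hat A=[\hat A_1,\dots,\hat A_N]$ and $\hat b=\sum_i\hat b_i$. Then $\|\hat A-A\|\le\Delta$ and $\|\hat b-b\|\le\sqrt N\Delta$. Put
\[
C_*=\sqrt N+R+\frac{2a\sqrt NR^2}{s\eta},\qquad\Delta_0=\min\Big\{a,\frac{s}{2C_*}\Big\}.
\]
In Lemmas~\ref{lem:G}--\ref{lem:contr} we condition on the initialization and suppose that $\Delta\le\Delta_0$, so that $\|\hat A_i\|\le2a$. The conditional expectation is denoted by $\hat\EE$.

\subsection{Preconditioned forward--backward operator splitting}

Let $\bL=L\otimes I_m$, $\hat{\mathbf A}=\op{diag}(\hat A_i)$ and $\hat{\mathbf b}=\op{col}(\hat b_i)$. Let $\Pi$ be the orthogonal projection onto
\[
\mc Z=\op{range}\bL=\{\bs z\mid\textstyle\sum_iz_i=0\}.
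\]
All iterates $\bs z$ lie in $\mc Z$, so in the analysis we may write $\bs z=\bL^{1/2}\bs y$ with $\bs y\in\mc Z$. For $\bs u=\op{col}(\bs x,\bs y)\in\mc U=\bs\Omega\times\mc Z$, define
\begin{gather*}
H=[\hat{\mathbf A},\ \bL^{1/2}],\qquad r(\bs u)=H\bs u-\hat{\mathbf b},\\
G(\bs u)=\op{col}(\FF(\bs x),0)+H^\top\bL\,r(\bs u).
\end{gather*}
Note that $\|H\|\le h$. For $d\in\RR^m$ and $\mathbf d=\frac1N\mathbf 1\otimes d$, consider
\begin{equation}\label{iter}
\begin{aligned}
\bs u^{k+1}&=\op{proj}_{\mc U}\big[\bs u^k-\tfrac\alpha t\big(G(\bs u^k)+\epsilon^k\\
&\hspace{2.6cm}+H^\top(2\bl^k-\bl^{k-1})\big)\big],\\
\bl^{k+1}&=\op{proj}_+\big[\bl^k+\alpha t\,(r(\bs u^{k+1})-\mathbf d)\big],
\end{aligned}
\end{equation}
with $\bl^{-1}=\bl^0$. A stage of Algorithm~\ref{alg} is \eqref{iter} with $d=0$ and $\epsilon^k=\op{col}(\hat F^k-\FF(\bs x^k),0)$. Given the past, this error has mean zero and second moment at most $\sigma^2/B$. We call $d$ the \emph{shift}, and we call a run \emph{exact} if $\epsilon^k\equiv0$. In the variables $(\bs u^k,\bl^{k-1})$, $k\ge1$, the recursion is an FB iteration with preconditioner
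\[
\Phi_t=\begin{bmatrix}(t/\alpha)I&H^\top\\H&(\alpha t)^{-1}I\end{bmatrix}.
\]

The term $H^\top\bL r$ makes $G$ strongly monotone in the auxiliary variable as well, without moving the equilibrium.

\begin{lemma}\label{lem:G}
(i) $G$ is $\frac\eta2$-strongly monotone and $\ell_G$-Lipschitz on $\mc U$.

(ii) Let $(\bs x,\lambda)$ be a KKT pair for $(\hat A,\hat b+d)$. Define its \emph{lift} $(\bs u,\bl)$ by $\bl=\mathbf 1\otimes\lambda$ and $\bL^{1/2}\bs y=-\Pi(\hat{\mathbf A}\bs x-\hat{\mathbf b})$, $\bs y\in\mc Z$. The exact run with shift $d$ that starts at the lift is constant.
\end{lemma}

\begin{proof}
(i) The Lipschitz bound is immediate. For two points of $\mc U$ with difference $\op{col}(\delta\bs x,\delta\bs y)$, put $w=\|\bL^{1/2}\hat{\mathbf A}\delta\bs x+\bL\delta\bs y\|$. Then
\[
\langle G(\bs u)-G(\bs u'),\bs u-\bs u'\rangle\ge\eta\|\delta\bs x\|^2+w^2=:W.
\]
By the Cauchy--Schwarz inequality,
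\[
\mu_2^2\|\delta\bs y\|^2\le\big(w+2a\sqrt{\mu_N}\|\delta\bs x\|\big)^2\le\Big(1+\frac{4a^2\mu_N}{\eta}\Big)W.
\]
Standing Assumption~\ref{sa:par} gives $\eta\|\delta\bs y\|^2\le W$. Adding $\eta\|\delta\bs x\|^2\le W$ proves the claim.

(ii) We have $r(\bs u)=\frac1N\mathbf 1\otimes(\hat A\bs x-\hat b)$, hence $\bL r(\bs u)=0$ and
\[
G(\bs u)+H^\top\bl=\op{col}(\FF(\bs x)+\hat A^\top\lambda,0)\in-\mathrm N_{\mc U}(\bs u).
\]
Also $r(\bs u)-\mathbf d\in\mathrm N_+(\bl)$ by \eqref{kkt}.
\end{proof}

\begin{lemma}\label{lem:two}
Let $t\ge1$. Let $(\bs u^k,\bl^k)$ be a run of \eqref{iter} with shift $0$, and $(\tilde{\bs u}^k,\tilde\bl^k)$ an exact run with shift $d$. Put $X_k=t(\bs u^k-\tilde{\bs u}^k)$, $Y_k=\bl^k-\tilde\bl^k$, $Z_k=Y_k-Y_{k-1}$ and
\[
\mc E_k=\|X_k\|^2+\|Y_k\|^2+\|Z_k\|^2-2\alpha\langle HX_k,Z_k\rangle .
\]
Then $\mc E_0=\|X_0\|^2+\|Y_0\|^2$, $\mc E_k\ge\frac34\|X_k\|^2+\|Y_k\|^2$, and
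\begin{multline}\label{step}
\hat\EE\Big[\mc E_{k+1}+\frac{\alpha\eta}{2t}\|X_k\|^2\Big]\\
\le\hat\EE\big[\mc E_k+2\alpha t\langle\mathbf d,Y_{k+1}\rangle\big]+\frac{2\alpha^2\sigma^2}{B}.
\end{multline}
If $d=0$, the averages $\bar X,\bar Y$ formed as in Algorithm~\ref{alg} satisfy
\begin{equation}\label{stage}
\hat\EE\big[16\|\bar X\|^2+\|\bar Y\|^2\big]\le\hat\EE\,\mc E_0+2\alpha^2P\sigma^2/B.
\end{equation}
If both runs are exact, these bounds hold with $\sigma=0$.
\end{lemma}

\begin{proof}
Since $\alpha\|H\|\le\frac12$, for all $X$ and $Z$,
\begin{equation}\label{pd}
\|X\|^2+\|Z\|^2\pm2\alpha\langle HX,Z\rangle\ge\tfrac34\|X\|^2 .
\end{equation}
Together with $Z_0=0$, this gives the first two claims.

Let $g_k=G(\bs u^k)-G(\tilde{\bs u}^k)$ and $U_k=X_{k+1}-X_k$. Monotonicity of the normal cones gives
\begin{align*}
\langle U_k+\alpha(g_k+\epsilon^k)+\alpha H^\top(Y_k+Z_k),X_{k+1}\rangle&\le0,\\
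\langle Z_{k+1}-\alpha HX_{k+1}-\alpha t\,\mathbf d,Y_{k+1}\rangle&\le0.
\end{align*}
We add these inequalities and multiply by two. The terms containing $H$ sum to $2\alpha\langle HX_{k+1},Z_k-Z_{k+1}\rangle$. Using $2\langle p-q,p\rangle=\|p\|^2-\|q\|^2+\|p-q\|^2$, we obtain
\begin{multline*}
\mc E_{k+1}-\mc E_k+\|U_k\|^2+\|Z_k\|^2+2\alpha\langle HU_k,Z_k\rangle\\
+2\alpha\langle g_k+\epsilon^k,X_k+U_k\rangle\le2\alpha t\langle\mathbf d,Y_{k+1}\rangle .
\end{multline*}
By \eqref{pd} and Young's inequality,
\begin{multline*}
\mc E_{k+1}-\mc E_k+2\alpha\langle g_k+\epsilon^k,X_k\rangle\\
\le2\alpha^2\|g_k+\epsilon^k\|^2+2\alpha t\langle\mathbf d,Y_{k+1}\rangle .
\end{multline*}
The terms linear in $\epsilon^k$ have mean zero. Lemma~\ref{lem:G}(i) and the choice of $\alpha$ give
\[
2\alpha\langle g_k,X_k\rangle\ge\tfrac{\alpha\eta}{t}\|X_k\|^2,\quad2\alpha^2\|g_k\|^2\le\tfrac{\alpha\eta}{2t}\|X_k\|^2 .
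\]
This proves \eqref{step}.

For $d=0$, sum \eqref{step} over $k<l$ and average over $l=1,\dots,P$. The right-hand side of \eqref{stage} then bounds
\[
\hat\EE\Big[\frac1P\sum_{l=1}^P\|Y_l\|^2+\frac{\alpha\eta}{2tP}\sum_{k=0}^{P-1}(P-k)\|X_k\|^2\Big].
\]
Jensen's inequality and $\alpha\eta(P+1)/(4t)\ge\alpha\eta M/4\ge16$ give \eqref{stage}.
\end{proof}

\subsection{Stochastic sample average approximation}\label{sec:saa}

We have no control of $\kappa$ for the estimated constraints. The next lemma circumvents this: a multiplier of the estimated game is a multiplier of the true game at a nearby capacity.

\begin{lemma}\label{lem:transfer}
If $\|d\|\le s/2$, then $(\hat A,\hat b+d)$ has a KKT pair. Every such pair $(\bs x',\lambda')$ satisfies $\|\lambda'\|\le2R^2/s$ and $\|\bs x'-\bs x(\lambda')\|\le C\Delta$. Moreover, $\lambda'\in\Lambda(v)$ for some $v$ with
\[
\|v-b\|\le\|d\|+C_*\Delta\le s .
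\]
\end{lemma}

\begin{proof}
The pair $(\hat A,\hat b+d)$ has margin $3s-\|d\|-(\sqrt N+R)\Delta\ge s$, so Lemma~\ref{lem:kkt}(i) applies. The inclusions that define $\bs x'$ and $\bs x(\lambda')$ differ by the vector $(\hat A-A)^\top\lambda'$. Strong monotonicity gives $\|\bs x'-\bs x(\lambda')\|\le2R^2\Delta/(s\eta)$.

Take $v=\hat b+d+A\bs x(\lambda')-\hat A\bs x'$. Then
\[
A\bs x(\lambda')-v=\hat A\bs x'-\hat b-d\in\mathrm N_+(\lambda'),
\]
so $\lambda'\in\Lambda(v)$. The bound on $\|v-b\|$ follows from $\|A\|\le a\sqrt N$ and the definition of $C_*$.
\end{proof}

Fix a KKT pair $(\hat{\bs x},\hat\lambda)$ for $(\hat A,\hat b)$, with lift $(\hat{\bs u},\hat\bl)$. Lemma~\ref{lem:transfer} with $d=0$, and \eqref{sens} applied to $\bs x(\hat\lambda)$ and $\bs x^*$, give
\begin{equation}\label{plug}
\|\hat{\bs x}-\bs x^*\|^2\le C\Delta^2+C\Delta\,\varphi(b,C_*\Delta).
\end{equation}

Consider now Algorithm~\ref{alg} with exact gradients. For a stage with parameter $t$, put
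\begin{align*}
V&=t^2\|\bs u^0-\hat{\bs u}\|^2+\|\bl^0-\hat\bl\|^2,\\
V^+&=4t^2\|\bar{\bs u}-\hat{\bs u}\|^2+\|\bar\bl-\hat\bl\|^2 .
\end{align*}
Comparing with the constant run $(\hat{\bs u},\hat\bl)$ in \eqref{stage} gives
\begin{equation}\label{fejer}
V^+\le V,\qquad4t^2\|\bar{\bs u}-\hat{\bs u}\|^2\le V/4 .
\end{equation}
The parameter at most doubles between stages, so the next value of $V$ is at most $V^+$. In the first stage $t=2$, and $V$ is bounded by a constant $\bar V$. Hence $V\le\bar V$ in all stages. Once $t$ exceeds a multiple of $\sqrt\kappa$, each stage contracts.

\begin{lemma}\label{lem:contr}
There is a constant $C_1\ge1$ such that every exact stage with $t^2\ge C_1\kappa$ satisfies $V^+\le\frac12V+C\kappa^2\Delta^2$.
\end{lemma}

\begin{proof}
By \eqref{fejer}, it suffices to show that $t^2\ge\kappa$ implies
\begin{equation}\label{goal}
\|\bar\bl-\hat\bl\|^2\le C\kappa V/t^2+C\kappa^2\Delta^2 .
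\end{equation}
With $e=\frac1N\sum_i\bar\lambda_i-\hat\lambda$, the left-hand side equals $\|\Pi\bar\bl\|^2+N\|e\|^2$. We bound the two parts separately.

\emph{Disagreement.} Comparing with the constant run $(\hat{\bs u},\hat\bl)$ in \eqref{step} gives $\mc E_k\le V$. Thus $\|\bs u^k-\hat{\bs u}\|\le2\sqrt V/t$ and $\|\bl^k-\hat\bl\|\le\sqrt V$. Let $G_y$ be the second block of $G$, so that $G_y(\hat{\bs u})=0$. The $\bs y$-update stays in $\mc Z$ without projection. Summing it over $k<P$ gives
\begin{multline*}
P\,\bL^{1/2}\bar\bl=\frac t\alpha(\bs y^0-\bs y^P)-\sum_{k<P}G_y(\bs u^k)\\
+\bL^{1/2}(\bl^P-\bl^{P-1}).
\end{multline*}
Since $P=Mt$, each of the three terms has norm at most $C\sqrt V$. Hence $\|\Pi\bar\bl\|^2\le CV/t^2$.

\emph{Mean.} We compare the stage with the equilibrium at a capacity shifted against $e$. Let $d=-\beta e/\kappa$, where the constant $\beta\in(0,\frac14]$ satisfies $\beta\sqrt{\bar V}\le s/2$ and is fixed below. As $\|e\|^2\le\bar V$, we have $\|d\|\le s/2$. Let $(\bs x',\lambda')$ be a KKT pair for $(\hat A,\hat b+d)$, with lift $(\bs u',\bl')$. Lemma~\ref{lem:transfer}, applied to both $\lambda'$ and $\hat\lambda$, and \eqref{kappa} give
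\[
\|\lambda'-\hat\lambda\|\le\kappa(\|d\|+C_*\Delta)=\beta\|e\|+C_*\kappa\Delta .
\]
If $\beta\|e\|\le C_*\kappa\Delta$, then \eqref{goal} holds. Otherwise $\|\lambda'-\hat\lambda\|\le2\beta\|e\|$. The $\bs y$-component of a lift is an affine function of $\bs x$ that does not depend on $d$. So \eqref{sens} gives
\[
\|\bs u'-\hat{\bs u}\|^2\le C\|d\|\,\|\lambda'-\hat\lambda\|\le C\beta^2\|e\|^2/\kappa .
\]
Apply Lemma~\ref{lem:two} to the stage and the constant run $(\bs u',\bl')$, which has shift $d$. Both runs are exact, so $d$ is deterministic given the initialization. Since $t^2\ge\kappa$,
\[
\mc E_0\le2V+C_2\beta^2t^2\|e\|^2/\kappa ,
\]
with a constant $C_2$ independent of $\beta$. Summing \eqref{step} over $k<P$ gives
\begin{align*}
0\le\mc E_P&\le\mc E_0+2\alpha Mt^2\langle d,e+\hat\lambda-\lambda'\rangle\\
&\le\mc E_0-\alpha M\beta t^2\|e\|^2/\kappa ,
\end{align*}
where we used $\|\hat\lambda-\lambda'\|\le\|e\|/2$. Choose $\beta\le\alpha M/(2C_2)$. Then $\|e\|^2\le4\kappa V/(\alpha M\beta t^2)$, which proves \eqref{goal}.
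\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Suppose first that $\Delta\le\Delta_0$. Let $\tilde{\bs x}$ be the output obtained from the same initialization with exact gradients. The last stage has parameter $\bar t=2^{\bar\jmath}>K/(8M)$.

\emph{Gradient noise.} Apply \eqref{stage} to the two executions, stage by stage. Initially $\mc E_0=0$, and the value of $\mc E_0$ in the next stage is at most $4\|\bar X\|^2+\|\bar Y\|^2$. The stage lengths sum to at most $K$, so
\[
16\bar t^2\,\hat\EE\|\xo-\tilde{\bs x}\|^2\le2\alpha^2K\sigma^2/B .
\]
Since $\alpha\le1/\eta$, we have $\alpha M\le65/\eta$. Therefore
\begin{equation}\label{noise}
\hat\EE\|\xo-\tilde{\bs x}\|^2\le8\cdot65^2\,\sigma^2/(\eta^2T).
\end{equation}

\emph{Exact execution.} Let $\gamma(\kappa)$ denote the exponential in \eqref{main}, and let $V_{\rm end}\le\bar V$ be the value of $V^+$ in the last stage. Then $\|\tilde{\bs x}-\hat{\bs x}\|^2\le CV_{\rm end}/K^2$. Let $j_*$ be the least $j\ge1$ with $4^j\ge C_1\kappa$, with $j_*=\infty$ if $\kappa=\infty$.

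If $j_*>\bar\jmath$, then $K\le C\sqrt\kappa$, and so $V_{\rm end}\le\bar V\le C\gamma(\kappa)$.

If $j_*\le\bar\jmath$, then $\kappa\le K^2$. Moreover $2^{j_*}\le C\sqrt\kappa$ and $j_*\le C\log(2\kappa)$, so that
\[
S_{j_*}\ge cK/(\sqrt\kappa\log^2(2\kappa)).
\]
Apply Lemma~\ref{lem:contr} to the $S_{j_*}$ stages at level $j_*$, and \eqref{fejer} to all others. This gives $V_{\rm end}\le C\gamma(\kappa)+C\kappa^2\Delta^2$.

\emph{Conclusion.} Put $\psi=\min\{1,\kappa^2\Delta^2\}$ if $\kappa\le K^2$, and $\psi=0$ otherwise. In both cases, $V_{\rm end}\le C(\gamma(\kappa)+\psi)$. With \eqref{plug} and \eqref{noise},
\begin{multline}\label{cond}
\hat\EE\|\xo-\bs x^*\|^2\le\frac{C_0\sigma^2}{\eta^2T}+C\Delta^2\\
+C\Delta\,\varphi(b,C_*\Delta)+C\,\frac{\gamma(\kappa)+\psi}{K^2}.
\end{multline}
The terms $\Delta^2$ and $\Delta\varphi(b,C_*\Delta)$ are at most $C\min\{\Delta,\kappa\Delta^2\}$. So is $\psi/K^2$, because for $\kappa\le K^2$,
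\[
\psi/K^2\le\min\{1/\kappa,\kappa\Delta^2\}\le\min\{\Delta,\kappa\Delta^2\}.
\]
If $\Delta>\Delta_0$, we only use $\xo\in\bs\Omega$, which gives
\begin{equation}\label{bad}
\|\xo-\bs x^*\|^2\le4R^2\le C\min\{\Delta,\Delta^2\}.
\end{equation}
Taking expectations and using $\EE\Delta^2\le\varsigma^2/T$ proves \eqref{main}.

For the budgets $K_q$ we have $T\ge K_q$, so the right-hand side of \eqref{main} is $O(2^{-q/2})$. The sum of the squared errors has finite expectation, and thus the errors tend to zero a.s.
\end{proof}

\subsection{Generic capacities}\label{sec:gen}

\begin{lemma}\label{lem:osc}
There is a Borel measure $\nu$ on $\RR^m$ with $\nu(\RR^m)\le C'$ such that, for all $v\in Q$ and $0<\rho\le s$,
\[
\varphi(v,\rho)\le C'\rho^{1-m}\,\nu(\BB(v,2\rho)).
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:kkt}(iii) and Minty's theorem \cite{bc}, the resolvent $\mc R=(\op{Id}-\Lambda)^{-1}$ is a nonexpansive map on $\RR^m$. Its fibers $\mc R^{-1}(v')=v'-\Lambda(v')$ are convex. Every capacity in $Q'=Q+\BB(0,2s)$ has margin $s$. Hence the fibers over $Q'$ are nonempty and lie in $\BB(0,R+2s+2R^2/s)$. Define
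\[
\nu(S)=\op{vol}\mc R^{-1}(S\cap Q').
\]

The set $\Gamma=\mc R^{-1}(\BB(v,\rho))$ is compact. It is also connected. Indeed, suppose that it were the union of two disjoint nonempty compact sets. Each fiber would lie in one of them, so their images would disconnect $\BB(v,\rho)$.

Let $\lambda_l\in\Lambda(v_l)$ with $v_l\in\BB(v,\rho)$, and put $p_l=v_l-\lambda_l\in\Gamma$, $l=1,2$. By \eqref{sens}, $\|p_1-p_2\|\ge\|\lambda_1-\lambda_2\|$. Every hyperplane that cuts the segment $[p_1,p_2]$ orthogonally meets $\Gamma$. Its intersection with $\Gamma+\BB(0,\rho)$ therefore contains an $(m-1)$-dimensional ball of radius $\rho$. By Fubini's theorem,
\[
\op{vol}(\Gamma+\BB(0,\rho))\ge\omega_{m-1}\rho^{m-1}\|\lambda_1-\lambda_2\|,
\]
where $\omega_{m-1}$ is the volume of the unit ball of $\RR^{m-1}$ and $\omega_0=1$. Finally, $\mc R$ maps $\Gamma+\BB(0,\rho)$ into $\BB(v,2\rho)\subset Q'$, so the left-hand side is at most $\nu(\BB(v,2\rho))$.
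\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:gen}]
The function $\varphi$ is upper semicontinuous in $v$ and nondecreasing in $\rho$, so $\kappa$ is measurable.

(i) By Lemma~\ref{lem:osc}, $\kappa(v)\le\max\{1,C'\nu^*(v)\}$, where
\[
\nu^*(v)=\sup_{\rho>0}\nu(\BB(v,\rho))/\op{vol}\BB(v,\rho).
\]
The Hardy--Littlewood inequality \cite[Th.~7.4]{rudin} states that $\op{vol}\{\nu^*>\tau\}\le3^m\nu(\RR^m)/\tau$. This gives \eqref{tail} for $\tau\ge1$. For $\tau<1$, use $\op{vol}Q\le C'$. Countably many choices of $(s,R)$ cover all capacities that satisfy Slater's condition. So $\kappa<\infty$ for almost all of them, and \eqref{main} gives the stated rate.

(ii) The error $\Delta$ does not depend on $v$, and the constants in \eqref{cond} and \eqref{bad} can be taken uniform over $v\in Q$. For $0<\rho\le s$ and $\delta>0$, Lemma~\ref{lem:osc} with Fubini's theorem, and \eqref{tail}, give
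\begin{gather*}
\int_Q\varphi(v,\rho)\,dv\le C'\rho,\\
\int_Q\min\{1,\kappa(v)^2\delta^2\}\,dv\le\int_0^1\frac{C'\delta}{\sqrt u}\,du=2C'\delta .
\end{gather*}
Next, $\gamma(\kappa)\le C\min\{1,\kappa^2\delta_K^2\}$ with $\delta_K=K^{-2}\log^4K$. For $\kappa\le K^2$ this follows from $\exp(-y)\le24/y^4$, and for $\kappa>K^2$ the minimum equals one. Integrating \eqref{cond} or \eqref{bad} over $Q$ thus gives at most
\[
C'\big(\sigma^2/T+\Delta^2+K^{-2}(\delta_K+\Delta)\big).
\]
It remains to use $K^{-2}\Delta\le K^{-4}+\Delta^2$ and take expectations.
\end{proof}

\subsection{Discussion}

With constant steps and bounded batches, the noise in each update does not vanish, so the algorithm of \cite{fg} has to be modified. Our modification needs a common schedule and, besides $\eta$ and $\ell$, bounds on $\|A_i\|$ and on the Laplacian spectrum. It does not use $\kappa$, $s$, $R$, $\sigma$ or $\varsigma$. The factor $\log^2(2\kappa)$ in \eqref{main} arises because the level $j_*$ is unknown and receives only a share of order $j_*^{-2}$ of the budget.

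Theorem~\ref{th:main} concerns the decisions that the algorithm outputs. For small batches, we do not claim convergence of the inner iterates or of the local multipliers.

\section{Case study and lower bounds}

One family of two-agent games shows that every term of \eqref{main} is needed. For $\bar\kappa\in[8,\infty]$, let $\mc G(\bar\kappa)$ be the class of two-agent games with $\eta=\ell=s=1$, $a=2$, $R=15$, noise levels $\sigma,\varsigma$ and $\kappa(b)\le\bar\kappa$. With an edge of weight $9$, Theorem~\ref{th:main} holds on this class with universal constants.

A \emph{span method} starts from zero and from the vectors $b_i$. It forms new vectors only by linear combinations, local gradients, projections onto $\Omega_i$ or the nonnegative orthant, and products with $A_i$ or $A_i^\top$. Each iteration contains at most one product with each $A_i$. On noise-free games, Algorithm~\ref{alg} started at zero is such a method.

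\begin{theorem}\label{th:low}
(i) Let $T\ge\max\{1,\sigma^2,\varsigma^2\}$. Every estimator that knows the sets $\Omega_i$ and the functions $J_i,\mathsf A_i,\mathsf b_i$, and observes $T$ samples of $\xi$, has on some game in $\mc G(\bar\kappa)$ a mean-square error of at least
\[
\frac1{64}\Big(\frac{\sigma^2}{T}+\min\Big\{\frac{\varsigma}{\sqrt T},\frac{\bar\kappa\varsigma^2}{T}\Big\}\Big).
\]
(ii) For every $K\ge2$, there is a noise-free game in $\mc G(\bar\kappa)$ on which every span method has, after $K$ iterations, a squared error of at least
\[
\frac1{500K^2}\exp\big(-6K/\sqrt{\bar\kappa}\big).
\]
\end{theorem}

\begin{proof}
\emph{The games.} Agent 1 is a regular supplier, with $x_1\in\BB(0,10)\subset\RR^m$ and cost $\frac12\|x_1\|^2$. Agent 2 is an expensive reserve, with $x_2=(\chi,\tau)\in\RR^m\times\RR$, local constraint $\|\chi\|\le\tau\le5$ and cost $\frac12\|x_2\|^2+\tau$. The shared constraint is
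\[
-Dx_1-\chi\le b,\qquad b_1=b,\quad b_2=0,
\]
where $D$ is a square matrix with singular values in $[\theta,2]$, $0<\theta\le1$. The reserve ensures a margin of $3$ whenever $\|b\|\le2$.

At a price $\lambda\ge0$, agent 1 chooses the projection of $D^\top\lambda$ onto $\BB(0,10)$. Agent 2 chooses $\chi$ in the direction of $\lambda$, with
\[
\|\chi\|=\tau=\min\{5,\tfrac12\max\{0,\|\lambda\|-1\}\}.
\]
Let $\|v\|\le2$ and $\lambda\in\Lambda(v)$. Complementarity gives
\[
\tau\|\lambda\|\le\langle\lambda,Dx_1+\chi\rangle=-\langle\lambda,v\rangle\le2\|\lambda\| .
\]
Hence $\|\lambda\|\le5$ and $x_1=D^\top\lambda$. By \eqref{sens}, $\Lambda$ is then $\theta^{-2}$-Lipschitz on $\BB(0,2)$. So $\kappa(b)\le2/\theta^2$ for $\|b\|\le1$. If, in addition, $\lambda^*=-(DD^\top)^{-1}b$ is nonnegative and $\|\lambda^*\|\le1$, then \eqref{kkt} holds with $x_1^*=-D^{-1}b$ and $x_2^*=0$.

(i) We use Le Cam's two-point bound \cite[Ch.~2]{tsy}. If two laws of the data have Kullback--Leibler divergence at most $\frac12$, then under one of them the mean-square error is at least $\frac1{16}$ of the squared distance between the two targets.

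For $\varsigma>0$, let $\delta=\varsigma/\sqrt T$, $m=1$ and $D=\theta$, with $\theta^2=\max\{\delta,2/\bar\kappa\}$. Let $\mathsf b_1(\xi)=\xi$ be Gaussian with variance $\varsigma^2$ and mean $b\in\{0,-\delta\}$. Both games lie in $\mc G(\bar\kappa)$, and the divergence is $\frac12$. The squared distance between the equilibria is $\delta^2/\theta^2=\min\{\delta,\bar\kappa\delta^2/2\}$.

For $\sigma>0$, let $m=D=1$ and $b=2$. Add $-\xi x_1$ to the cost of agent 1, where $\xi$ is Gaussian with variance $\sigma^2$ and mean $0$ or $\sigma/\sqrt T$. The constraint is inactive at all capacities in $[1,3]$, so $\kappa(b)=1$ and $x_1^*=\EE\xi$. The divergence is again $\frac12$, and the squared distance is $\sigma^2/T$. The larger of the two resulting bounds proves (i).

(ii) We adapt the chain construction used for affinely constrained optimization in \cite{ox,salim}. Let $\theta=\max\{1/K,\sqrt{2/\bar\kappa}\}\le\frac12$ and $q=1-\theta$. Let $D$ have entries $1$ on the diagonal, $-q$ just below it and $0$ elsewhere. Its singular values lie in $[\theta,2]$, and $D^{-1}$ has nonnegative entries. For $b=-\theta^{3/2}\op{col}(1,0,\dots,0)$, the vector
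\[
-D^{-1}b=\theta^{3/2}\op{col}(1,q,\dots,q^{m-1})
\]
has norm at most $\theta$. Thus $\lambda^*\ge0$ and $\|\lambda^*\|\le1$, so this vector is $x_1^*$.

Among the permitted operations, only a product with $A_1=-D$ can increase the largest index of a nonzero coordinate in $\RR^m$, and it does so by at most one. After $K$ iterations, all coordinates beyond $K+1$ still vanish. For large $m$, the squared error is therefore at least
\[
\theta^3\sum_{l=K+1}^{m-1}q^{2l}\ge\frac{\theta^2q^{2K}}{8}\ge\frac{\theta^2}{8}\exp(-4K\theta).
\]
The claim follows from $1/K\le\theta\le1/K+\sqrt{2/\bar\kappa}$ and $8\exp(4)<500$.
\end{proof}

The scalar game with $D=\theta$ has $\kappa(v)=2/\theta^2$ on the interval $(-\theta^2,0)$. So the order $1/\tau$ in \eqref{tail} is sharp as well. In part (ii), the number of constraints grows with $K$. That bound matches the dimension-free estimate \eqref{main} up to the logarithmic factor, but it does not exclude faster methods for a fixed small $m$.

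\section{Conclusion}

Distributed forward--backward seeking in strongly monotone stochastic games needs neither growing batches nor exact knowledge of the shared constraints. A single algorithm attains the optimal sample complexity at every level of price sensitivity. For almost every capacity, it reaches the rate $1/T$ with logarithmically many communication rounds. We leave open whether the factor $\log^2(2\kappa)$ can be removed when $\kappa$ is unknown, and whether the results extend to nonlinear shared constraints.

\end{document}
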